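\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\Om{\Omega}
\def\df{\operatorname{def}}

\title{\bf Stability of Derivative Characterizations of\\ Convex Functions and Monotone Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. A weakly convex function is convex if its generalized second derivatives are nonnegative. We study what remains true when this test fails by a small amount or on a small set. On a convex domain of diameter $D$ in $\R^n$, every function with $\nabla^2\ph\succeq-hI$ lies within $2^{n/p}D^2\|h\|_p$ of a convex function in $L^p$. One convex function serves for all $1\le p\le\infty$, and for $p=1$ the defect $h$ may be a measure. For monotone mappings in dimension $n\ge2$, the analogous bound is false for every $p<\infty$: a smooth $1$-hypomonotone mapping can pass the test outside an arbitrarily small set and still stay a fixed $L^1$ distance from all monotone mappings. Stability in measure does survive. If a hypomonotone mapping passes the test for strong monotonicity outside a set of measure $\ve$, then every point outside a set of measure $O(\ve)$ is monotonically related to the whole graph.\\[1ex]
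{\bf Key words}. Convexity, weakly convex functions, second subderivatives, error bounds, monotone mappings, convex order\\[1ex]
{\bf Mathematics Subject Classification (2020).} 49J52, 49J53, 26B25, 47H05, 49Q22}

\section{Introduction}
The sign of the Hessian is the standard way to recognize a convex function, and much work has gone into carrying it over to nonsmooth functions. Second-order subdifferentials were used for this purpose in \cite{ccyy,ch}. For hypomonotone mappings, Chieu, Lee, Mordukhovich and Nghia \cite{clmn} characterized maximal monotonicity by positive semidefiniteness of the coderivative. Phat \cite{phat} treated extended-real-valued weakly convex functions with three generalized derivatives, and showed that only points of generalized twice differentiability need to be inspected. His proof rests on a Hessian test that is required only almost everywhere. Further criteria are due to Phat and Rockafellar \cite{pr}.

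\medskip These results are exact: they give no conclusion once the test fails on a set of positive measure. A test that is checked by sampling, or enforced by an integral penalty, will generally fail on such a set. We therefore ask whether a function that nearly passes is nearly convex. The difficulty is that the test is one-sided. The positive part of the Hessian is uncontrolled, so neither Poincar\'e inequalities nor smoothing give a uniform answer.

\medskip We answer this question for both functions and mappings on a bounded convex domain of diameter $D$, and the two answers differ.
\begin{itemize}
\item {\em Convexity is stable in every $L^p$} (Theorem~\ref{main}). If $\nabla^2\ph\succeq-hI$, then some convex $g$ satisfies
$$\|\ph-g\|_p\le2^{n/p}D^2\|h\|_p\quad\text{for all }1\le p\le\infty.$$
Neither weak convexity nor a Lipschitz bound is needed. For $p=1$ the defect may be a measure, which allows concave kinks.
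\item {\em Monotonicity is stable in no $L^p$ with $p<\infty$} when $n\ge2$, even for smooth mappings with a fixed constant of hypomonotonicity (Theorem~\ref{unstable}). Thus there is no one-sided Korn--Poincar\'e inequality.
\item {\em Monotonicity is stable in measure} for hypomonotone mappings (Theorem~\ref{lusin}). In particular, a weakly convex function that passes the test for strong convexity outside a set of measure $\ve$ {\em equals} its convex envelope outside a set of measure $O(\ve)$.
\end{itemize}

The closest published estimates known to us are of first order. They are Ferreira Pinto's directed Poincar\'e inequalities for coordinatewise increasing functions \cite{fp1,fp2} and, in dual form, the $L^p$ bounds for transport densities; see \cite{san}. From \cite{san} we borrow the idea of estimating each half of a transport segment from its own endpoint. That argument uses the fact that transport rays do not cross. Convexity calls for martingale couplings \cite{str}, whose segments do cross; their link with Hessians is developed in \cite{bb}. Our main observation is that couplings of entropic form obey the same density bounds in spite of the crossings. By duality we also obtain bounded multipliers for the convexity constraint, where the description of the dual cone by Lions \cite{lions} provides matrix-valued measures.

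\medskip Section~\ref{sec:prelim} collects the background. Section~\ref{sec:convex} proves the error bound for convexity, and Section~\ref{sec:mono} treats monotone mappings. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries from Variational Analysis}\label{sec:prelim}
Throughout, $\Om\subset\R^n$ is a nonempty bounded open convex set of diameter $D$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(\Om)$, and $|A|$ for Lebesgue outer measure. A {\em Young function} is a convex function $\Theta:[0,\infty)\to[0,\infty)$ with $\Theta(0)=0$.

A function $\ph$ is {\em $\rho$-weakly convex} if $\ph+\frac\rho2\|\cdot\|^2$ is convex. A mapping $F:\Om\to\R^n$ is {\em monotone} if $\la F(x)-F(y),x-y\ra\ge0$ for all $x,y\in\Om$, and {\em $\rho$-hypomonotone} if $F+\rho I$ is monotone. Here $\rho\ge0$. Hypomonotone mappings on $\Om$ are locally bounded and almost everywhere differentiable \cite{mig}.

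For $v$ in the limiting subdifferential $\partial\ph(x)$, the {\em second subderivative} and the {\em defect} of $\ph$ are
$$d^2\ph(x,v)(w):=\liminf_{\tau\downarrow0,\ u\to w}\frac{\ph(x+\tau u)-\ph(x)-\tau\la v,u\ra}{\tau^2/2},$$
$$\df\ph(x,v):=\max\Big\{0,-\inf_{\|w\|=1}d^2\ph(x,v)(w)\Big\}.$$
Let $\ph:\Om\to\R$ be $\rho$-weakly convex. By the theorems of Alexandrov and Mignot \cite[Chapter 13]{rw}, at almost every $x$ the function $\ph$ has a second-order expansion and $\partial\ph$ is differentiable, with the same symmetric matrix $\nabla^2\ph(x)$. At such a point the second subderivative, the subgradient graphical derivative and the combined second-order subdifferential used in \cite{phat} are all given by this matrix. Hence
$$h_\ph(x):=\df\ph(x,\nabla\ph(x))\in[0,\rho]$$
measures the failure of each of these tests.

For $\ph\in L^1_{\rm loc}(\Om)$ and a nonnegative integrable function or finite measure $h$, we write $\nabla^2\ph\succeq-hI$ if
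\begin{equation}\label{distr}
\int_\Om\ph\,\la\nabla^2\zeta\,w,w\ra\,dx\ge-\int_\Om\zeta\,dh\quad\text{whenever }\ 0\le\zeta\in C_c^\infty(\Om),\ \|w\|=1.
\end{equation}
A weakly convex $\ph$ satisfies \eqref{distr} with $h=h_\ph$. This follows from Fatou's lemma applied to the symmetric second difference quotients, which are at least $-\rho$.

Let $\mathcal K$ be the convex cone of finite sums of functions $\la\nabla^2\zeta\,w,w\ra$ with $\zeta,w$ as in \eqref{distr}. Mollification gives the standard equivalence, for $g\in L^1_{\rm loc}(\Om)$,
\begin{equation}\label{dual}
g\text{ agrees a.e.\ with a convex function}\iff\int_\Om fg\,dx\ge0\ \text{ for all }f\in\mathcal K.
\end{equation}

We use the following case of Fan's minimax theorem \cite{fan}. If $X$ is compact and convex, $Y$ is convex, and $L:X\times Y\to\R$ is affine in each variable and continuous in the first, then $\max_X\inf_YL=\inf_Y\max_XL$.

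We also use an elementary consequence of compactness. If $a$ and $b\ge0$ are continuous functions on a compact set, then
\begin{equation}\label{finsler}
a>0\text{ on }\{b=0\}\quad\Longrightarrow\quad a+Mb>0\text{ everywhere for all large }M.
\end{equation}

\section{Error Bounds for Convexity}\label{sec:convex}
We begin with two lemmas on couplings. The first produces an approximate martingale coupling. Its exponential form is that of a martingale Schr\"odinger bridge \cite{nw}; the approximate version needed here has a short direct proof.

\begin{Lemma}[\bf approximate martingale couplings]\label{coupling}
Let $C\subset\R^n$ be compact and convex, with diameter at most $D$. Let $\mu,\nu$ be probability measures on $C$ such that $\int c\,d\mu\le\int c\,d\nu$ for all convex $c:\R^n\to\R$. For every $\ve>0$ there is a continuous function
\begin{equation}\label{form}
k(x,y)=\exp\big(\la P(x),y\ra-a(x)-\psi(y)\big),\qquad x,y\in C,
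\end{equation}
with $P:C\to\R^n$ monotone, such that
\begin{equation}\label{marg}
\int k(x,y')\,d\nu(y')=\int k(x',y)\,d\mu(x')=1\quad\text{for all }x,y\in C,
\end{equation}
and such that $m(x):=\int y\,k(x,y)\,d\nu(y)$ satisfies $\int\|x-m(x)\|^2d\mu\le\ve^2$.
\end{Lemma}
\begin{proof}
Fix $\eta>0$ and $x_0\in C$. Let $\mathcal S$ be the set of $(D/\eta)$-Lipschitz functions on $C$ that vanish at $x_0$. It is convex, and compact in the uniform norm. For $\psi\in\mathcal S$ put
$$\Lambda(\xi):=\log\int e^{\la\xi,y\ra-\psi(y)}d\nu(y),\qquad c(x):=\max_{\xi\in\R^n}\Big\{\la\xi,x\ra-\Lambda(\xi)-\frac\eta2\|\xi\|^2\Big\}.$$
Both functions are convex, and $\nabla\Lambda$ takes values in $C$. The unique maximizer $P(x)=\nabla c(x)$ is continuous and monotone in $x$, and it satisfies
\begin{equation}\label{opt}
x=\nabla\Lambda(P(x))+\eta P(x).
\end{equation}
H ence $\|P\|\le D/\eta$ on $C$. With $a:=\Lambda\circ P$, the function
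$$\widetilde\psi(y):=\log\int e^{\la P(x),y\ra-a(x)}d\mu(x)$$
is therefore $(D/\eta)$-Lipschitz.

Uniform convergence of $\psi$ implies that of $\Lambda$. By strong concavity of the maximized function, it also implies that of $P$. So $\psi\mapsto\widetilde\psi-\widetilde\psi(x_0)$ is a continuous self-map of $\mathcal S$, and Schauder's theorem gives a fixed point. Since $\int e^{\widetilde\psi-\psi}d\nu=1$, the constant $\widetilde\psi-\psi$ is zero. This proves \eqref{marg}. Moreover $m=\nabla\Lambda\circ P$, so $x-m(x)=\eta P(x)$.

It remains to estimate $\eta P$. By \eqref{opt}, $c=\la P,m\ra-a+\frac\eta2\|P\|^2$ on $C$. Jensen's inequality gives
$$0\le\iint k\log k\,d\mu\,d\nu=\int\big(\la P,m\ra-a\big)d\mu-\int\psi\,d\nu.$$
Together with the assumption on $\mu$ and $\nu$, this yields
\begin{equation}\label{gap}
\frac\eta2\int\|P\|^2d\mu\le\int c\,d\mu-\int\psi\,d\nu\le\int(c-\psi)\,d\nu.
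\end{equation}
Partition $C$ into Borel sets $C_1,\dots,C_N$ of diameter at most $r$. Let $y\in C_i$ with $\nu(C_i)>0$. Restricting the integral that defines $\Lambda$ to $C_i$ shows that
$$\Lambda(\xi)\ge\la\xi,y\ra-\psi(y)-r\|\xi\|-rD/\eta+\log\nu(C_i).$$
Thus $c(y)-\psi(y)\le r^2/(2\eta)+rD/\eta-\log\nu(C_i)$. Since $-\sum_i\nu(C_i)\log\nu(C_i)\le\log N$, we deduce from \eqref{gap} that
$$\int\|x-m(x)\|^2d\mu\le r^2+2rD+2\eta\log N.$$
Choose $r$ small, and then $\eta$ small.
\end{proof}

The next lemma is the key step. It shows that the segments of such a coupling cannot concentrate.

\begin{Lemma}[\bf density bounds along segments]\label{density}
Let $k$ be as in Lemma~\ref{coupling}, let $0<s<1$, and write $z_s:=(1-s)x+sy$. Every Borel function $H:\R^n\to[0,\infty]$ satisfies
\begin{align}
\int_C\int H(z_s)\,k(x,y)\,d\nu(y)\,dx&\le(1-s)^{-n}\int_{\R^n}H\,dz,\label{inner}\\
\int_C\int H(z_s)\,k(x,y)\,d\mu(x)\,dy&\le s^{-n}\int_{\R^n}H\,dz.\label{outer}
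\end{align}
\end{Lemma}
\begin{proof}
Suppose that the pairs $(x,y)$ and $(x',y')$ have the same point $z_s$. Then $y-y'=-\frac{1-s}{s}(x-x')$, and the monotonicity of $P$ gives
\begin{equation}\label{cross}
\frac{k(x,y)\,k(x',y')}{k(x,y')\,k(x',y)}=e^{\la P(x)-P(x'),\,y-y'\ra}\le1.
\end{equation}
For fixed $z$, put
$$x(y):=\frac{z-sy}{1-s},\qquad A:=\{y\in C\mid x(y)\in C\},\qquad u(y):=k(x(y),y).$$
By a change of variables, the left side of \eqref{inner} equals $(1-s)^{-n}\int H(z)U(z)\,dz$, where $U(z):=\int_Au\,d\nu<\infty$. For $y,y'\in A$, the inequality of arithmetic and geometric means and \eqref{cross} imply
$$2u(y)u(y')\le u(y)\,k(x(y),y')+u(y')\,k(x(y'),y).$$
Integrating over $A\times A$ against $\nu\otimes\nu$ and using \eqref{marg}, we get $2U^2\le2U$. Hence $U\le1$, which proves \eqref{inner}. The argument used only \eqref{marg} and the inequality in \eqref{cross}, both of which are symmetric in the two variables. So it also proves \eqref{outer}.
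\end{proof}

We can now prove the error bound.

\begin{Theorem}[\bf stability of the second-order test for convexity]\label{main}
Let $\ph\in L^1_{\rm loc}(\Om)$ satisfy $\nabla^2\ph\succeq-hI$.
\begin{itemize}
\item[\bf(i)] If $0\le h\in L^1(\Om)$, then there is a convex function $g:\Om\to\R$ such that
\begin{equation}\label{modular}
\int_\Om\Theta(|\ph-g|)\,dx\le2^n\int_\Om\Theta(D^2h)\,dx\quad\text{for every Young function }\Theta.
\end{equation}
In particular, $\|\ph-g\|_p\le2^{n/p}D^2\|h\|_p$ for all $1\le p\le\infty$.
\item[\bf(ii)] If $h$ is a finite nonnegative measure, then there is a convex function $g:\Om\to\R$ such that $\|\ph-g\|_1\le2^nD^2h(\Om)$.
\end{itemize}
\end{Theorem}
\begin{proof}
We first verify {\bf(i)}. Let $\mathcal R$ be the set of $r\in L^1(\Om)$ such that $\int\Theta(|r|)\le2^n\int\Theta(D^2h)$ for all Young functions $\Theta$. This set is convex and closed. The choices $\Theta(t)=(t-\lambda)_+$, $\lambda\ge0$, show that it is bounded and uniformly integrable. It is thus weakly compact by the Dunford--Pettis theorem. We claim that
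\begin{equation}\label{claim}
\max_{r\in\mathcal R}\int_\Om f(\ph-r)\,dx\ge0\quad\text{for every }f\in\mathcal K.
\end{equation}
Given the claim, the minimax theorem provides one $r\in\mathcal R$ that works for all $f\in\mathcal K$. By \eqref{dual}, $\ph-r$ then agrees a.e.\ with a convex function $g$, and \eqref{modular} follows. The $L^p$ bounds come from $\Theta(t)=t^p$ and, for $p=\infty$, from $\Theta(t)=(t-D^2\|h\|_\infty)_+$.

To prove \eqref{claim}, fix a nonzero $f\in\mathcal K$. Since $\int f=0$, we may normalize $f$ so that $\mu:=f_-\,dx$ and $\nu:=f_+\,dx$ are probability measures. The convex hull $C$ of the support of $f$ is a compact subset of $\Om$. By \eqref{dual}, Lemma~\ref{coupling} applies. Let $k$ be its kernel for a given $\ve>0$, and put $\pi:=k\,\mu\otimes\nu$. The marginals of $\pi$ are $\mu$ and $\nu$.

Extend $h$ by zero, and let $\ph_\delta,h_\delta$ be mollifications of $\ph,h$ at a small scale $\delta$. Then $\nabla^2\ph_\delta\succeq-h_\delta I$ pointwise on $C$, and Jensen's inequality gives $\int_{\R^n}\Theta(D^2h_\delta)\le\int_\Om\Theta(D^2h)$. By Taylor's formula,
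$$\ph_\delta(y)-\ph_\delta(x)\ge\la\nabla\ph_\delta(x),y-x\ra-D^2\int_0^1h_\delta(z_s)\,ds\quad\text{for }x,y\in C.$$
Integrating against $\pi$, we obtain
\begin{equation}\label{taylor}
\int f\ph_\delta\,dx\ge-\ve\max_C\|\nabla\ph_\delta\|-\int r_0\,d\mu-\int r_1\,d\nu,
\end{equation}
where
$$r_0(x):=\int_0^{1/2}\!\!\int D^2h_\delta(z_s)\,k(x,y)\,d\nu(y)\,ds,\qquad r_1(y):=\int_{1/2}^1\int D^2h_\delta(z_s)\,k(x,y)\,d\mu(x)\,ds.$$
Each of these is an integral against a measure of total mass $1/2$. Jensen's inequality applies because $\Theta(0)=0$, and with \eqref{inner} it gives
$$\int_C\Theta(r_0)\,dx\le\int_0^{1/2}(1-s)^{-n}ds\int_{\R^n}\Theta(D^2h_\delta)\,dz\le2^{n-1}\int_\Om\Theta(D^2h)\,dx.$$
The same bound for $r_1$ follows from \eqref{outer}.

Define $r:=r_0$ on $\{f<0\}$, $r:=-r_1$ on $\{f>0\}$, and $r:=0$ elsewhere. Then $r\in\mathcal R$, and \eqref{taylor} reads
$$\int f(\ph_\delta-r)\,dx\ge-\ve\max_C\|\nabla\ph_\delta\|.$$
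Take the maximum over $\mathcal R$, let $\ve\downarrow0$, and then let $\delta\downarrow0$. This proves \eqref{claim}.

\medskip To verify {\bf(ii)}, exhaust $\Om$ by increasing open convex sets $\Om_j\Subset\Om$. Apply {\bf(i)} on $\Om_j$ to mollifications of $\ph$ and $h$ at sufficiently small scales $\delta_j\downarrow0$. We obtain convex functions $g_j$ on $\Om_j$ with $\int_{\Om_j}|\ph_{\delta_j}-g_j|\le2^nD^2h(\Om)$. These functions are locally bounded in $L^1$, so a subsequence converges locally uniformly to a convex function $g$. Passing to the limit on each compact subset of $\Om$ completes the proof.
\end{proof}

The first consequence is a quantitative form of the characterization in \cite[Theorem 3.4]{phat}. Write $e_\lambda\ph(u):=\inf_x\{\ph(x)+\|x-u\|^2/(2\lambda)\}$ for the Moreau envelope.

\begin{Corollary}[\bf error bounds via second subderivatives]\label{subder}
Let $\ph:\R^n\to(-\infty,\infty]$ be proper, l.s.c.\ and $\rho$-weakly convex.
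\begin{itemize}
\item[\bf(i)] If $\ph$ is finite on $\Om$, then there is a convex function $g$ on $\Om$ with
$$\|\ph-g\|_p\le2^{n/p}D^2\|h_\ph\|_p\le2^{n/p}D^2\rho\,\big|\{x\in\Om\mid h_\ph(x)>0\}\big|^{1/p}\quad\text{for all }1\le p<\infty.$$
\item[\bf(ii)] In general, let $\lambda>0$ be sufficiently small, and put $v(u):=\nabla e_\lambda\ph(u)$ and $x(u):=u-\lambda v(u)$. Then there is a convex function $g$ on $\Om$ with
$$\|e_\lambda\ph-g\|_p\le2^{1+n/p}D^2\big\|\df\ph(x(\cdot),v(\cdot))\big\|_p\quad\text{for all }1\le p\le\infty.$$
\end{itemize}
\end{Corollary}
\begin{proof}
Assertion {\bf(i)} is Theorem~\ref{main} with $h=h_\ph$. For {\bf(ii)}, take $\lambda\rho\le1/2$. The gradient of $e_\lambda\ph$ is Lipschitz, and at every point $u$ where it is differentiable we have
$$\la\nabla^2e_\lambda\ph(u)w,w\ra=\inf_z\big\{d^2\ph(x(u),v(u))(z)+\|z-w\|^2/\lambda\big\};$$
see \cite[Proposition 5.5 and Theorem 5.10]{kmpv}, as used in \cite{phat}. Put $d:=\df\ph(x(u),v(u))\le\rho$. Minimizing over unit vectors $w$ gives $h_{e_\lambda\ph}(u)=d/(1-\lambda d)\le2d$. Now apply Theorem~\ref{main} to $e_\lambda\ph$.
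\end{proof}

The second consequence concerns the dual cone of the convex functions. It includes the endpoint $q=\infty$, with a bound valid up to the boundary.

\begin{Corollary}[\bf multipliers for the convexity constraint]\label{mult}
Let $1<q\le\infty$ and $1/p+1/q=1$. Suppose that $f\in L^q(\Om)$ satisfies $\int_\Om fc\,dx\ge0$ for all convex $c:\R^n\to\R$. Then there is a field $\sigma$ of positive semidefinite matrices such that $\|\operatorname{tr}\sigma\|_q\le2^{n/p}D^2\|f\|_q$ and
$$\int_\Om f\ph\,dx=\int_\Om\operatorname{tr}(\sigma\nabla^2\ph)\,dx\quad\text{for all }\ph\in C^2(\R^n).$$
\end{Corollary}
\begin{proof}
A convex $g\in L^p(\Om)$ is the increasing limit of Lipschitz convex functions on $\R^n$, so $\int fg\ge0$. On symmetric matrix fields $A$ of class $L^p$, consider the sublinear functional
$$\ell(A):=2^{n/p}D^2\|f\|_q\,\|\lambda_{\min}(A)_-\|_p.$$
Theorem~\ref{main} gives $-\int f\ph\le\ell(\nabla^2\ph)$. Since $f$ annihilates affine functions, the left side is a linear functional of $\nabla^2\ph$. By the Hahn--Banach theorem it extends to $A\mapsto-\int\operatorname{tr}(\sigma A)\le\ell(A)$, with $\sigma$ symmetric and of class $L^q$. Taking $A\succeq0$ shows that $\sigma\succeq0$ a.e. Taking $A=-hI$ with $h\ge0$ gives the norm bound.
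\end{proof}

\section{Stability and Instability of Monotonicity}\label{sec:mono}
For a differentiable mapping, the test for monotonicity is $\la\nabla F(x)w,w\ra\ge0$. Theorem~\ref{main} suggests that the distance to the monotone mappings should be controlled by the $L^p$ norm of the failure of this test. This is true for $n=1$ and for $p=\infty$, by integrating the defect. In all other cases it is false.

\begin{Theorem}[\bf failure of error bounds for monotonicity]\label{unstable}
Let $n\ge2$, $\Om=(0,1)^n$ and $0<\ve<1$. There is a $1$-hypomonotone mapping $F\in C^\infty(\overline\Om;\R^n)$ such that:
\begin{itemize}
\item[\bf(i)] $\nabla F$ is positive semidefinite outside a set of measure at most $\ve$.
\item[\bf(ii)] $\|F-G\|_1\ge1/50$ for every monotone mapping $G:\Om\to\R^n$.
\end{itemize}
\end{Theorem}
\begin{proof}
It suffices to treat $n=2$. For larger $n$, append zero components to the planar mapping and restrict $G$ to planes parallel to the first two axes. Write $x=(s,y)$. The idea is to make $F$ contract a family of curves only where they pass through narrow necks.

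\medskip\noindent{\bf Step 1.} {\em The curves.} Choose smooth functions as follows:
\begin{itemize}
\item $J:[0,1]\to[\ve,1]$, with $J=1$ outside $(\frac15,\frac45)$ and $J=\ve$ on $[\frac14,\frac34]$;
\item $\beta:\R\to[0,1]$, supported in $(\frac14,\frac34)$, with $\int\beta=\frac25$;
\item $\chi:\R\to[0,1]$, compactly supported in $(0,1)$, with $\int\chi^2\ge\frac12$;
\item $k:\R\to[0,\frac16]$, compactly supported in $(0,1)$, with $|k'|\le1$ and $k=\frac16$ on $[\frac15,\frac45]$.
\end{itemize}
Fix an integer $N\ge\max|J'|+2\max|(kJ')'|/\ve$. Cut the square into the $N$ strips $j/N\le y\le(j+1)/N$. In the $j$th strip put
$$t:=Ny-j,\qquad a:=t/J(s),\qquad\gamma_{j,a}(s):=\Big(s,\frac{j+aJ(s)}N\Big).$$
The curves $\gamma_{j,a}$ are the level curves of $a$. Their tangent $\tau=(1,aJ'/N)$ satisfies $\|\tau\|^2\le2$ when $a\le1$. There is a compact interval $I_0\subset(0,1)$ such that $t\in I_0$ whenever $a\in\operatorname{supp}\chi$.

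For $0<t<1$, define
$$V(s,y):=\Big(\int_0^sJ'(r)^2\,dr,\ -\frac{NJ(s)^2}{t}\Big).$$
Direct differentiation gives
\begin{equation}\label{square}
\la\nabla V\,w,w\ra=\Big(J'w_1-\frac{NJ}{t}w_2\Big)^2.
\end{equation}
This form vanishes exactly when $w$ is parallel to $\tau$.

\medskip\noindent{\bf Step 2.} {\em The mapping.} Choose an open interval $I_1$ with $I_0\subset I_1\Subset(0,1)$, and a cutoff $0\le\zeta\in C_c^\infty(0,1)$ equal to $1$ on $I_1$. Choose a smooth function $\omega(y)$ whose derivative is nonnegative and vanishes exactly when $t\in I_0$. Set
$$F:=F_0+M\zeta(t)V+M'(0,\omega(y)),\qquad F_0:=\frac{x}{100}-\Big(\chi(a)\int_0^s\beta(r)\,dr,\ 0\Big).$$
The terms that depend on the strip vanish near its horizontal edges, so $F$ is smooth. We choose $M,M'>0$ so that
\begin{equation}\label{lower}
\la\nabla F\,w,w\ra\ge-\beta(s)\chi(a)\quad\text{on }\overline\Om\text{ for all unit vectors }w.
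\end{equation}

First consider the compact region $t\in\overline{I_1}$. Since $a$ is constant along the curves,
$$\la\nabla F_0\,\tau,\tau\ra=\|\tau\|^2/100-\beta\chi.$$
As $\|\tau\|\ge1$, the quantity $\la\nabla F_0w,w\ra+\beta\chi$ is positive at $w=\pm\tau/\|\tau\|$. By \eqref{square} and \eqref{finsler}, a large $M$ gives \eqref{lower} in this region, for every $M'\ge0$.

On the compact region $t\notin I_1$, we have $F_0=x/100$ and $\omega'>0$. At $w=(\pm1,0)$, the quadratic form of $F_0+M\zeta V$ equals $1/100+M\zeta J'^2>0$. By \eqref{finsler} again, a large $M'$ gives \eqref{lower} there as well.

Inequality \eqref{lower} shows that $F$ is $1$-hypomonotone. It also proves {\bf(i)}, because $\beta\chi>0$ forces $J=\ve$ and $t<\ve$.

\medskip\noindent{\bf Step 3.} {\em The distance.} The vector field
$$f:=\frac{\chi(a)}{J(s)}\Big(k'(s),\ \frac aN(kJ')'(s)\Big)$$
has compact support in $\Om$. Since $J=1$ wherever $k'\ne0$, the choice of $N$ gives $\|f\|_\infty\le3/2$. The area element in each strip is $J\,ds\,da/N$, and $Jf=\chi(a)(k\gamma_{j,a}')'$. For smooth $G$, integration by parts along the curves therefore yields
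\begin{equation}\label{L}
L(G):=-\int_\Om\la G,f\ra\,dx=\frac1N\sum_{j=0}^{N-1}\int_0^1\!\!\int_0^1\chi(a)k(s)\,\la\nabla G(\gamma_{j,a}(s))\tau,\tau\ra\,ds\,da.
\end{equation}
Thus $L(G)\ge0$ for smooth monotone $G$, and by mollification for every monotone $G$.

The curves that contribute to \eqref{L} lie in the region $t\in I_0$. There $\omega'=0$, $\zeta=1$ nearby, and the form \eqref{square} vanishes at $\tau$. Consequently,
$$L(F)=L(F_0)\le\frac2{100}\cdot\frac16-\frac16\cdot\frac25\cdot\frac12=-\frac3{100}.$$
Hence $\frac32\|F-G\|_1\ge L(G)-L(F)\ge\frac3{100}$, which is {\bf(ii)}.
\end{proof}

Nevertheless, a hypomonotone mapping that nearly passes the test is nearly monotone on most of its domain. To prove this, we attach to each monotone mapping a family of convex sets suited to a covering argument. They play the role of Macbeath regions \cite{elr} and of the sections in Monge--Amp\`ere theory \cite{cg}.

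Let $G:\Om\to\R^n$ be monotone, and put $q(x,y):=\la G(x)-G(y),x-y\ra\ge0$. In the rest of this section, all measures other than Lebesgue measure are finitely supported in $\Om$, and $[x]$ is the unit mass at $x$. Write
$$b(P):=\int x\,dP,\qquad G(P):=\int G\,dP,\qquad E(P):=\iint q\,dP\,dP.$$
For probability measures $P$ and $Q$, expanding the inner product gives
\begin{equation}\label{ident}
0\le\iint q\,dP\,dQ=\tfrac12E(P)+\tfrac12E(Q)+\la G(P)-G(Q),b(P)-b(Q)\ra.
\end{equation}
This is a form of the transportation formula in \cite{bss}. Taking $Q=[b(P)]$ shows that $E$ is affine on the probability measures with a given barycenter. Also, $0\le Q\le\lambda P$ implies $E(Q)\le\lambda^2E(P)$.

For $z\in\Om$ and $t>0$, call $(P,S)$ {\em admissible at $(z,t)$} if $P$ is a probability measure with $b(P)=z$ and $E(P)\le t$, and $S$ is a signed measure of total mass zero with $-P\le S\le P$. Define
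$$K(z,t):=\{b(S)\mid(P,S)\text{ is admissible at }(z,t)\}.$$

\begin{Lemma}[\bf engulfing property]\label{engulf}
The set $K(z,t)$ is convex and symmetric, has nonempty interior, and satisfies $z+K(z,t)\subset\Om$. Moreover:
\begin{itemize}
\item[\bf(i)] $K(z,t)\subset K(z,\lambda t)\subset\lambda K(z,t)$ for $\lambda\ge1$.
\item[\bf(ii)] If $0<\delta<1$ and $a\in z+(1-\delta)K(z,t)$, then
$$\frac\delta4K(z,t)\subset K(a,t)\subset\frac{20}{\delta^2}K(z,t).$$
\end{itemize}
\end{Lemma}
\begin{proof}
Symmetry is clear, and convexity follows because $E$ is affine. We have $z+b(S)=b(P+S)\in\Om$. For {\bf(i)}, replace $(P,S)$ by $(\lambda^{-1}P+(1-\lambda^{-1})[z],\lambda^{-1}S)$. Applying this replacement to $\frac12([z+u]+[z-u])$ and $\frac12([z+u]-[z-u])$ shows that $K(z,t)$ contains a positive multiple of every small vector $u$. Hence its interior is nonempty.

For {\bf(ii)}, write $a=z+(1-\delta)b(S)$ with $(P,S)$ admissible at $(z,t)$. Let $(P',S')$ be admissible at $(z,t)$. The measure $Q:=(1-\delta)(P+S)+\delta P'$ has barycenter $a$ and is at most $2((1-\delta)P+\delta P')$. So $(Q,\delta S')$ is admissible at $(a,4t)$, and {\bf(i)} gives the first inclusion.

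Now let $(Q,S')$ be admissible at $(a,t)$, and put $P_\pm:=P\pm(1-\delta)S$. Then $b(P_+)=a$, $E(P_+)\le4t$ and $P_-\le(2/\delta)P_+$. The measure $R:=\frac12(Q+P_-)$ has barycenter $z$, and
$$E(R)\le\frac4{\delta^2}E\Big(\frac{Q+P_+}2\Big)\le\frac{10t}{\delta^2}.$$
Thus $(R,S'/2)$ is admissible at $(z,10t/\delta^2)$, and {\bf(i)} gives the second inclusion.
\end{proof}

\begin{Theorem}[\bf stability of monotonicity in measure]\label{lusin}
Let $F:\Om\to\R^n$ be $\rho$-hypomonotone, and let $\kappa>0$. Let $B\subset\Om$ be a Borel set such that, at every $x\in\Om\setminus B$, the mapping $F$ is differentiable and $\la\nabla F(x)w,w\ra\ge\kappa\|w\|^2$ for all $w$. Then the set
$$Z:=\{x\in\Om\mid\la F(x)-F(y),x-y\ra<0\text{ for some }y\in\Om\}$$
satisfies
$$|Z|\le\big(32(1+\rho/\kappa)\big)^{5n+1}\,|B|.$$
\end{Theorem}
\begin{proof}
We use the notation above for the monotone mapping $G:=(F+\rho I)/(\kappa+\rho)$, which satisfies $\la\nabla G\,w,w\ra\ge\|w\|^2$ outside $B$. Put
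$$\theta:=\frac\kappa{\kappa+\rho},\qquad\delta:=\frac\theta6,\qquad\eta:=\frac{\delta^2}{12},\qquad\ell:=1-\eta-\delta.$$

\noindent{\bf Step 1.} {\em Each point of $Z$ yields a convex set in which $B$ has large density.} Let $x\in Z$, and choose $y$ as in the definition of $Z$. Put
$$z:=\frac{x+y}2,\qquad w:=\frac{y-x}2,\qquad t:=4\|w\|^2,\qquad K:=K(z,t).$$
Then $q(x,y)<(1-\theta)t$. The measure $P_0:=\frac12([x]+[y])$ has $E(P_0)\le t/2$, so $w\in K$.

Take any $u=b(S)\in K$, with $(P,S)$ admissible at $(z,t)$, and set
$$Q_+:=(1-\eta)[y]+\eta(P+S),\qquad Q_-:=(1-\eta)[x]+\eta(P+S).$$
By \eqref{ident},
$$\int q(y,\cdot)\,d(P+S)\le4\iint q\,dP_0\,dP\le3t,$$
and the same bound holds with $x$ in place of $y$. Since $E(P+S)\le4t$, it follows that $E(Q_\pm)\le6\eta t$.

The points $a_\pm:=z+\eta u\pm\ell w$ lie in $z+K\subset\Om$, and $b(Q_\pm)-a_\pm=\pm\delta w$. Applying \eqref{ident} to $Q_\pm$ and $[a_\pm]$ gives $\pm\delta\la G(a_\pm)-G(Q_\pm),w\ra\le3\eta t$. Adding the two inequalities, we get
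$$\la G(a_+)-G(a_-),w\ra\le(1-\eta)\la G(y)-G(x),w\ra+\frac{6\eta t}\delta\le2(1-\theta+\delta)\|w\|^2.$$
The function $s\mapsto\la G(z+\eta u+sw),w\ra$ is nondecreasing on $[-\ell,\ell]$. Its derivative is at least $\|w\|^2$ whenever $z+\eta u+sw\notin B$. Therefore the set of $s\in[-\ell,\ell]$ with $z+\eta u+sw\in B$ has length at least
$$2\ell-2(1-\theta+\delta)\ge2(\theta-3\delta)=\theta.$$
This holds for every $u\in K$. By Fubini's theorem there is $s\in[-\ell,\ell]$ such that $U_x:=z+sw+\eta K$ satisfies
\begin{equation}\label{dense}
|B\cap U_x|\ge\frac\theta2\,\eta^n|K|,\qquad U_x\subset z+(1-\delta)K.
\end{equation}

\noindent{\bf Step 2.} {\em Covering.} Denote the objects attached to $x$ by $z_x,t_x,K_x$. Group the sets $U_x$ according to the interval $(2^{-j-1}D^2,2^{-j}D^2]$ that contains $t_x$. For $j=0,1,\dots$, select a maximal disjoint family in the $j$th group among the sets disjoint from all earlier selections. The selected sets are countably many, since they are disjoint and have nonempty interior.

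Every $U_{x'}$ meets a selected $U_x$ with $t_{x'}\le2t_x$. If $a$ is a common point, then \eqref{dense} and Lemma~\ref{engulf} give
$$K_{x'}\subset\frac4\delta K(a,t_{x'})\subset\frac8\delta K(a,t_x)\subset\frac{160}{\delta^3}K_x.$$
Both $x'$ and $a$ belong to $z_{x'}+K_{x'}$, and $a\in z_x+K_x$. Hence $x'\in z_x+321\delta^{-3}K_x$. Summing over the selected sets and using \eqref{dense}, we conclude that
$$|Z|\le\Big(\frac{321}{\delta^3}\Big)^n\sum|K_x|\le\frac2\theta\Big(\frac{3852}{\delta^5}\Big)^n|B|\le\Big(\frac{32}\theta\Big)^{5n+1}|B|,$$
because $3852\cdot6^5<32^5$.
\end{proof}

For subgradient mappings, this gives a stable form of the strong convexity test in \cite[Corollary 3.6]{phat}.

\begin{Corollary}[\bf coincidence with the convex envelope]\label{envelope}
Let $\ph:\Om\to\R$ be $\rho$-weakly convex, and let $\kappa>0$. Suppose that, for $x$ outside a set of measure $\ve$, we have $d^2\ph(x,v)(w)\ge\kappa\|w\|^2$ for all $v\in\partial\ph(x)$ and all $w$. Then every $x\in\Om$ outside a set of measure at most $(32(1+\rho/\kappa))^{5n+1}\ve$ satisfies
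$$\ph(y)\ge\ph(x)+\la\nabla\ph(x),y-x\ra\quad\text{for all }y\in\Om.$$
In particular, $\ph$ equals its convex envelope at all these points.
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{lusin} to any selection $F$ of $\partial\ph$. By Section~\ref{sec:prelim}, we may take $|B|\le\ve$. If $x\notin Z$ and $\ph$ is differentiable at $x$, then
$$\ph(y)-\ph(x)=\int_0^1\la F(x+s(y-x)),y-x\ra\,ds\ge\la F(x),y-x\ra.\qedhere$$
\end{proof}

\section{Discussions and Examples}\label{sec:ex}
The first example shows that the exponents in Section~\ref{sec:convex} cannot be improved. In contrast with Sobolev inequalities, there is no gain of integrability.

\begin{Example}[\bf sharpness of the exponents]\rm
Let $n\ge2$ and $\Om=(-1,1)^n$, and write $x=(x_1,x')$. Let $\chi:\R^{n-1}\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ near the origin. For $0<\delta<1$, put
$$\ph(x):=\big(\tfrac12-\chi(x'/\delta)\big)x_1^2+M\|x'\|^2.$$
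By \eqref{finsler}, $h_\ph\le2\chi(x'/\delta)$ for large $M$, so $\|h_\ph\|_p\le C\delta^{(n-1)/p}$. On each segment parallel to the first axis on which $\chi(x'/\delta)=1$, the function $\ph$ equals $-x_1^2/2$ plus a constant. Its $L^q(\Om)$ distance to the convex functions is therefore at least $c\,\delta^{(n-1)/q}$. Here $c,C>0$ do not depend on $\delta$. Thus the left side of the error bound cannot be an $L^q$ norm with $q>p$, and the power $1/p$ in Corollary~\ref{subder}{\bf(i)} is optimal.
\end{Example}

The next example lies outside the weakly convex class.

\begin{Example}[\bf piecewise affine functions]\rm
Let $\ph$ be continuous and affine on each cell of a finite polyhedral subdivision of $\Om$. Its distributional Hessian is $\sum_\Gamma j_\Gamma\,\nu_\Gamma\nu_\Gamma^{\top}\,\mathcal H^{n-1}|_\Gamma$, where $\Gamma$ runs over the interior facets, $\nu_\Gamma$ is a unit normal, and $j_\Gamma$ is the jump of the normal derivative. Theorem~\ref{main}{\bf(ii)} gives a convex function $g$ with
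$$\|\ph-g\|_1\le2^nD^2\sum_{j_\Gamma<0}|j_\Gamma|\,\mathcal H^{n-1}(\Gamma).$$
The bound involves only the concave kinks. It does not depend on the convex kinks or on the shapes of the cells.
\end{Example}

\begin{Remark}[\bf the choice of the convex approximation]\rm
The function $g$ in Theorem~\ref{main} cannot always be the convex envelope. Consider a smooth well of depth $1$ and radius $\delta$ in an otherwise constant function. Its defect has $L^p$ norm of order $\delta^{n/p-2}$, which tends to zero if $p<n/2$. Its distance to its convex envelope stays bounded away from zero.
\end{Remark}

\begin{Remark}[\bf comparison of Theorems~\ref{unstable} and \ref{lusin}]\rm
Suppose that a $\rho$-hypomonotone mapping $F$ has a positive semidefinite Jacobian outside a set of measure $\ve$. Theorem~\ref{lusin} applies to $F+\kappa I$ for every $\kappa>0$. So this small perturbation of $F$ is monotone outside a set of measure at most $(32(1+\rho/\kappa))^{5n+1}\ve$. Theorem~\ref{unstable} shows that repairing it on the exceptional set may require very large changes.
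\end{Remark}

\section{Conclusion}\label{sec:con}
The second-order test for convexity admits a linear error bound in every $L^p$, including the endpoint of measure-valued Hessians. The test for monotonicity admits no such bound when $n\ge2$ and $p<\infty$, although it is stable in measure under hypomonotonicity. The exponents in the error bound for convexity are sharp. We do not claim optimality for the factor $2^{n/p}$, which is at most $2$ when $p\ge n$, or for the constant in Theorem~\ref{lusin}.

\begin{thebibliography}{99}\small
\bibitem{bb} K. Bo{\l}botowski and G. Bouchitt\'e, Kantorovich--Rubinstein duality theory for the Hessian, arXiv:2412.00516.
\bibitem{bss} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter, $\ve$-Enlargements of maximal monotone operators: theory and applications, in {\em Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999, 25--43.
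\bibitem{cg} L. A. Caffarelli and C. E. Guti\'errez, Real analysis related to the Monge--Amp\`ere equation, {\em Trans. Amer. Math. Soc.} 348 (1996), 1075--1092.
\bibitem{ccyy} N. H. Chieu, T. D. Chuong, J.-C. Yao and N. D. Yen, Characterizing convexity of a function by its Fr\'echet and limiting second-order subdifferentials, {\em Set-Valued Var. Anal.} 19 (2011), 75--96.
\bibitem{ch} N. H. Chieu and N. Q. Huy, Second-order subdifferentials and convexity of real-valued functions, {\em Nonlinear Anal.} 74 (2011), 154--160.
\bibitem{clmn} N. H. Chieu, G. M. Lee, B. S. Mordukhovich and T. T. A. Nghia, Coderivative characterizations of maximal monotonicity for set-valued mappings, {\em J. Convex Anal.} 23 (2016), 461--480.
\bibitem{elr} G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, {\em Mathematika} 17 (1970), 1--20.
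\bibitem{fan} K. Fan, Minimax theorems, {\em Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.
\bibitem{fp1} R. Ferreira Pinto Jr., Directed Poincar\'e inequalities and $L^1$ monotonicity testing of Lipschitz functions, arXiv:2307.02193.
\bibitem{fp2} R. Ferreira Pinto Jr., Directed isoperimetry and monotonicity testing: a dynamical approach, arXiv:2404.17882.
\bibitem{kmpv} P. D. Khanh, B. S. Mordukhovich, V. T. Phat and L. D. Viet, Generalized twice differentiability and quadratic bundles in second-order variational analysis, arXiv:2501.02067.
\bibitem{lions} P.-L. Lions, Identification du c\^one dual des fonctions convexes et applications, {\em C. R. Acad. Sci. Paris S\'er. I} 326 (1998), 1385--1390.
\bibitem{mig} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques, {\em J. Funct. Anal.} 22 (1976), 130--185.
\bibitem{nw} M. Nutz and J. Wiesel, On the martingale Schr\"odinger bridge between two distributions, arXiv:2401.05209.
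\bibitem{phat} V. T. Phat, New characterizations of nonsmooth convex functions via generalized derivatives, arXiv:2603.24951.
\bibitem{pr} V. T. Phat and R. T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, 1998.
\bibitem{san} F. Santambrogio, Absolute continuity and summability of transport densities: simpler proofs and new estimates, {\em Calc. Var. Partial Differential Equations} 36 (2009), 343--354.
\bibitem{str} V. Strassen, The existence of probability measures with given marginals, {\em Ann. Math. Statist.} 36 (1965), 423--439.
\end{thebibliography}
\end{document}
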